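# On the Exact Limits of Stealth for Unbounded Attacks Under Feedback of Arbitrary Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sensor attacks on a finite-dimensional, single-input single-output, linear time-varying loop with $q\ge1$ integrators. An attack is *stealthy* if the controller output stays bounded, and *untraceable* if that output also tends to zero. Hassan and Sandberg (2025) gave sufficient conditions for polynomial attacks under non-negative controller kernels, and left other signs open. We give necessary and sufficient conditions for all continuous attacks, with no sign restriction. Call a controller admissible if the Volterra equation of the loop is stable and attacks of finite duration are stealthy. An attack is stealthy against every admissible controller if, and only if, it eventually equals the response of the integrators and plant to a bounded input. An exact asymptotic bound settles untraceability in the same way. For plants with a positive high-frequency gain, the criteria are unchanged when only non-positive kernels are allowed. The known rule for polynomials of degree $a$ (stealthy if $a\le q$, untraceable if $a<q$) thus extends to kernels of any sign for time-invariant plants with finite non-zero static gain, but fails for time-varying plants. We also find the rule that replaces it for stable almost periodic plants with non-zero steady-state gain, under exponentially stabilizing feedback.

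*Keywords:* Cyber security networked control, linear time-varying systems, Volterra integral equations.

## 1. Introduction

An attacker who controls a sensor can make a feedback loop steer its plant away from the intended trajectory. Such a false data injection attack (FDIA) is most dangerous when it grows without bound while the signal watched by the anomaly detector stays small. A designer therefore needs to know which FDIAs a better controller could expose, and which remain hidden whatever controller is used.

Integrators are a natural source of hidden attacks, since a small force on a rigid body can explain an arbitrarily large drift in its position. For linear time-invariant (LTI) loops, this is the classical theory of system type and internal models (Franklin et al., 2002; Francis and Wonham, 1976). Linearization along a non-constant trajectory, however, produces a linear time-varying (LTV) loop.

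Several notions of stealth have been studied; see Pasqualetti et al. (2013) and Teixeira et al. (2015). For LTI loops, Naghnaeian et al. (2015) and Hirzallah and Voulgaris (2017) tie the existence of unbounded stealthy sensor attacks to unstable poles. Khazraei and Pajic (2023) give sufficient conditions for such attacks on nonlinear loops. Attacks masked by a disturbance appear in Sandberg and Teixeira (2016), and attacks in the image of the plant in Li et al. (2026). The easy, sufficient halves of our criteria use this masking idea. Related conditions in LTV output regulation, for bounded exogenous signals, are given by the regulator equations; see Zha and Zhang (2026).

The closest work is that of Hassan and Sandberg (2025), whose setup we adopt. They assume a stable loop with $q$ integrators, and a controller kernel that is non-negative and dominated by the kernel of the controller–plant cascade. With some regularity conditions, they prove that a monomial FDIA of degree $a$ is stealthy if $a\le q$. Under asymptotic stability, they prove it untraceable if $a<q$. They leave open the relaxation of the kernel condition, and suggest from a simulation that the results may extend to non-positive kernels.

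We answer both questions. Our results concern *admissible* controllers (Definition 3), which include all those covered by their theorems. The contributions are the following.

1. **(exact criterion):** For every LTV plant, we determine the continuous FDIAs that are stealthy against all admissible controllers, and those that are untraceable against all asymptotically admissible ones. The accompanying bound is attained (Theorem 1).
2. **(kernels of fixed sign):** For plants with a positive high-frequency gain, non-positive kernels give the same criteria as arbitrary ones (Theorem 2). For non-negative loops, a growth condition alone decides stealth. This contains both theorems of Hassan and Sandberg (Theorem 3).
3. **(one best controller):** Suppose that the coefficients are bounded. Every strictly proper, exponentially stabilizing controller has an arbitrarily small switched perturbation that exposes every FDIA that any exponentially stabilizing controller exposes (Theorem 4).
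4. **(sharp degree thresholds):** We compute the threshold for LTI plants under LTV feedback of any sign (Theorem 5). We also compute it for stable almost periodic plants with non-zero steady-state gain under exponentially stabilizing feedback (Theorem 6). Example 1 disproves the extension to non-positive kernels for time-varying plants.

Section 2 collects facts on Volterra equations, and Section 3 states the problem. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

*Notations:* Signals are defined on $[0,\infty)$. We write $|w|_\star:=\lim_{T\to\infty}\operatorname{ess\,sup}_{t\ge T}|w(t)|$ and $L^\infty_0:=\{w\in L^\infty:|w|_\star=0\}$. The unit constant signal is $\mathbf 1$, the indicator of a set $E$ is $\mathbf 1_E$, and $(\mathcal Jw)(t):=\int_0^tw(\tau)\,d\tau$. UES means uniformly exponentially stable.

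## 2. Preliminaries on Linear Volterra Integral Equations

By a *system* we mean an operator
$$(\mathcal Xw)(t)=\int_0^tg_{\mathcal X}(t,\tau)w(\tau)\,d\tau,\qquad g_{\mathcal X}(t,\tau)=\sum_{i=1}^nc_i(t)b_i(\tau),$$
with continuous $c_i$ and $b_i$. These are exactly the zero-state input–output maps of strictly proper, finite-dimensional LTV models with continuous coefficients. Parallel, series and feedback connection show that sums and products of systems, and $(I-\mathcal X)^{-1}-I$, are again systems. We put $\|\mathcal X\|:=\sup_t\int_0^t|g_{\mathcal X}(t,\tau)|\,d\tau$.

For a system $\mathcal G$ and a continuous $\phi$, the linear Volterra integral equation (LVIE)
$$x=\mathcal Gx+\phi\tag{1}$$
has the unique solution $x=\phi+\mathcal K\phi$, where $\mathcal K:=(I-\mathcal G)^{-1}-I$ is the resolvent.

**Definition 1.** The LVIE (1) is *stable* if $\|x\|_\infty\le c\|\phi\|_\infty$ for some $c$ and all bounded continuous $\phi$. It is *asymptotically stable* if, in addition, $\phi(t)\to0$ implies $x(t)\to0$.

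By linearity, these are the notions used by Hassan and Sandberg (2025). We test them on the resolvent, which requires no sign condition. Criteria of this kind are classical (Gripenberg et al., 1990).

**Lemma 1.** The LVIE (1) is stable if, and only if, $\|\mathcal K\|<\infty$. It is asymptotically stable if, and only if, in addition,
$$\lim_{t\to\infty}\int_0^T|g_{\mathcal K}(t,\tau)|\,d\tau=0\quad\text{for every }T>0.\tag{2}$$
In the latter case,
$$|\mathcal Kw|_\star\le\|\mathcal K\|\,|w|_\star\quad\text{for all }w\in L^\infty.\tag{3}$$

*Proof.* The first claim holds because $\|\mathcal K\|$ is the induced norm of $\mathcal K$ on bounded continuous signals. If it is finite and (2) holds, splitting the integral at a large $T$ gives (3), and hence asymptotic stability.

Conversely, asymptotic stability gives $\int_0^Tg_{\mathcal K}(t,\tau)\phi(\tau)\,d\tau\to0$ for every continuous $\phi$ supported in $[0,T]$. The functions $g_{\mathcal K}(t,\cdot)|_{[0,T]}$, $t\ge T$, lie in one finite-dimensional space, whose points these functionals separate. They therefore tend to zero in norm. ∎

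## 3. System Description and Problem Formulation

### 3.1 Setup

The loop consists of a controller $\mathcal C$, a chain $\mathcal Q=\mathcal J^q$ of $q\ge1$ integrators, and a plant $\mathcal P$. Its scalar signals satisfy
$$u_{\rm q}=\mathcal Cu_{\rm c},\qquad u_{\rm p}=\mathcal Qu_{\rm q},\qquad y_{\rm p}=\mathcal Pu_{\rm p},\qquad u_{\rm c}=y_{\rm p}+y_{\rm a}.$$

- The plant has continuous coefficients and order $n_{\rm p}\ge0$:
$$\dot x_{\rm p}=A_{\rm p}(t)x_{\rm p}+B_{\rm p}(t)u_{\rm p},\quad y_{\rm p}=C_{\rm p}(t)x_{\rm p}+D_{\rm p}(t)u_{\rm p},\quad x_{\rm p}(0)=0.\tag{4}$$
Thus $\mathcal H:=\mathcal P\mathcal Q$ is a system of order $n_{\rm p}+q$.
- The controller is any system. Its kernel is denoted by $g_{\rm c}$.
- The FDIA $y_{\rm a}$ is any continuous signal.

The controller output solves the LVIE
$$u_{\rm q}=\mathcal C\mathcal Hu_{\rm q}+\mathcal Cy_{\rm a}.\tag{5}$$
Let $\mathcal K$ be its resolvent, and put $\gamma:=\|\mathcal K\|$ and $\mathcal R:=(I+\mathcal K)\mathcal C$. Then
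$$u_{\rm q}=\mathcal Ry_{\rm a},\qquad\mathcal R\mathcal H=\mathcal K.\tag{6}$$
In particular, $\gamma$ is the peak gain from a disturbance at the integrator input to $u_{\rm q}$.

**Remark 1.** Let $G_{\rm c,p}$ be the kernel of $\mathcal C\mathcal P$. Assumption 1 of Hassan and Sandberg (2025) reads
$$\text{(5) is stable},\qquad\sup_{t\ge1}\int_0^1g_{\rm c}(t,\tau)\,d\tau<\infty,\qquad G_{\rm c,p}\ge g_{\rm c}\ge0.\tag{7}$$
Their general model has $D_{\rm p}=0$, while their examples use $\mathcal P=I$. We include $D_{\rm p}$ to cover both. The term matters: if $D_{\rm p}=0$, then (7) gives $0\le g_{\rm c}(t,\tau)\le M_t\int_\tau^tg_{\rm c}(t,\eta)\,d\eta$ for some $M_t<\infty$, and Gronwall's inequality forces $g_{\rm c}\equiv0$.

### 3.2 Problem Statement

The detector watches $u_{\rm q}$.

**Definition 2** (Hassan and Sandberg, 2025). An FDIA is *$\epsilon$-stealthy* if $\|u_{\rm q}\|_\infty\le\epsilon$. It is *untraceably stealthy (u.s.)* if this holds for some $\epsilon$ and $u_{\rm q}(t)\to0$.

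We say *stealthy* for "$\epsilon$-stealthy for some $\epsilon$". By linearity, a stealthy FDIA meets any prescribed $\epsilon>0$ after scaling by a small non-zero weight.

We replace (7) by a stability requirement that involves no sign.

**Definition 3.** A controller is *admissible* if (5) is stable and every compactly supported FDIA is stealthy. It is *asymptotically admissible* if (5) is asymptotically stable and every compactly supported FDIA is u.s.

The second requirement says that a temporary sensor error does not make $u_{\rm q}$ diverge. Theorem 3 will show that (7) implies admissibility. Two further tests follow.

**Lemma 2.**

a) If (5) is stable and $\int_0^T|g_{\rm c}(t,\tau)|\,d\tau$ is bounded in $t\ge T$ for each $T$, then $\mathcal C$ is admissible. If (5) is asymptotically stable and these integrals tend to zero, then $\mathcal C$ is asymptotically admissible.

b) If $\mathcal P$ is multiplication by a continuous, nowhere zero gain $d(t)$, then $\mathcal C$ is (asymptotically) admissible exactly when (5) is (asymptotically) stable.

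*Proof.* Part a) follows from $\mathcal Rv=(I+\mathcal K)\mathcal Cv$. For b), (6) gives $g_{\mathcal R}(t,\tau)d(\tau)=(-\partial_\tau)^qg_{\mathcal K}(t,\tau)$. Differentiation is bounded on the finite-dimensional span of the functions $g_{\mathcal K}(t,\cdot)|_{[0,T]}$, $t\ge T$. Hence $\int_0^T|g_{\mathcal R}(t,\cdot)|\le c_T\int_0^T|g_{\mathcal K}(t,\cdot)|$, and Lemma 1 applies. ∎

> **Problem 1.** Given the plant and $q$, which FDIAs are stealthy, or u.s., against every controller in a given class? How does the answer depend on the sign of $g_{\rm c}$?

We quantify over a class because a single controller, such as $\mathcal C=0$, may overlook every attack.

## 4. Exact Conditions for Stealth Against Linear Time-Varying Systems

### 4.1 Kernels of Arbitrary Sign

The answer is governed by the smallest disturbance that would eventually explain the attack. Define
$$\rho(y_{\rm a}):=\inf\bigl\{|w|_\star:\ w\in L^\infty,\ (\mathcal Hw)(t)=y_{\rm a}(t)\text{ for all large }t\bigr\},\tag{8}$$
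with $\inf\emptyset=\infty$. This number does not involve the controller.

To prove necessity, we must build a controller that reacts to a given attack but not to small disturbances. We first obtain linear tests with this property by a separation argument, in the spirit of $\ell_1$ duality (Dahleh and Diaz-Bobillo, 1995). For compactly supported $b$, write $(\mathcal H^*b)(\tau):=\int_\tau^\infty b(t)g_{\mathcal H}(t,\tau)\,dt$, so that $\int b\,\mathcal Hw=\int w\,\mathcal H^*b$.

**Lemma 3.** Let $0<c<\rho(y)$, $T>0$ and $0<\delta\le1$. There is a continuous $b$ with compact support in $(T,\infty)$ such that
$$\int_0^\infty by=c,\qquad\int_0^\infty|\mathcal H^*b|<1,\qquad\int_0^T|\mathcal H^*b|<\delta.\tag{9}$$

The proof is in Appendix A. Next, we show that a single state can carry out infinitely many tests.

**Lemma 4.** Let $T_1>0$ and $T_{k+1}>T_k+1$. Let $b_k$ be continuous with support in $(T_k,T_{k+1}-1)$, and let $\delta_k>0$. Put $\chi_k(t):=\sin^2(\pi(T_{k+1}-t))$ on $[T_{k+1}-1,T_{k+1}]$, and $\chi_k:=0$ elsewhere. There is a first-order system $\mathcal N$ with
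$$(\mathcal Nv)(t)=\sum_k\chi_k(t)\int_0^\infty\tilde b_kv,\tag{10}$$
where $\tilde b_k$ is supported in $[0,T_{k+1}-1]$ and $\|\tilde b_k-b_k\|_{L^1}\le\delta_k$. If all $b_k\ge0$, then $g_{\mathcal N}\ge0$.

*Proof.* Take $g_{\mathcal N}(t,\tau)=\bigl(\sum_k\chi_k(t)/\ell_k\bigr)\bigl(\sum_j\ell_jb_j(\tau)\bigr)$ with $\ell_k>0$. Both sums are locally finite, and (10) holds with $\tilde b_k=b_k+\sum_{j<k}(\ell_j/\ell_k)b_j$. Choose each $\ell_k$ in turn large enough. ∎

We can now prove the first main result.

**Theorem 1.** Consider any plant (4) and any $q\ge1$.

a) If $\rho(y_{\rm a})<\infty$, then $y_{\rm a}$ is stealthy against every admissible controller. Against every asymptotically admissible controller,
$$\limsup_{t\to\infty}|u_{\rm q}(t)|\le\gamma\,\rho(y_{\rm a}).$$

b) For every countable family of FDIAs, there is one asymptotically admissible controller, of order at most $n_{\rm p}+q+1$ and with $\gamma\le1$, such that every member of the family gives
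$$\limsup_{t\to\infty}|u_{\rm q}(t)|=\rho(y_{\rm a})\in[0,\infty].$$

Consequently, $y_{\rm a}$ is stealthy against all admissible controllers if, and only if, $\rho(y_{\rm a})<\infty$. It is u.s. against all asymptotically admissible controllers if, and only if, $\rho(y_{\rm a})=0$.

*Proof.* a) Let $w$ be as in (8). Then $v:=y_{\rm a}-\mathcal Hw$ is continuous with compact support, and (6) gives $u_{\rm q}=\mathcal Kw+\mathcal Rv$. Both claims follow from Definition 3 and Lemma 1.

b) Members with $\rho=0$ are covered by a), so discard them. If none remain, take $\mathcal C=0$. Otherwise, choose a sequence $y_k$ that lists each remaining member infinitely often. Choose $0<c_k<\rho(y_k)$ so that, for each member $y$, $c_k\to\rho(y)$ along the indices with $y_k=y$.

Start with $T_1=1$. Given $T_k$, let $b_k$ be supplied by Lemma 3 for $(y_k,c_k,T_k,1/k)$, and choose $T_{k+1}$ so that $T_{k+1}-1$ lies beyond its support. Apply Lemma 4 with $\delta_k\le1/k$ so small that
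$$\int\tilde b_ky_k>c_k-\frac1k,\qquad\int_0^\infty|\mathcal H^*\tilde b_k|<1,\qquad\int_0^{T_k}|\mathcal H^*\tilde b_k|<\frac1k.\tag{11}$$

Define the controller by $u_{\rm q}=\mathcal N(u_{\rm c}-\mathcal Hu_{\rm q})$, as in the parametrization of Zames (1981). Thus $\mathcal C=(I+\mathcal N\mathcal H)^{-1}\mathcal N$, which has the stated order. Since $I-\mathcal C\mathcal H=(I+\mathcal N\mathcal H)^{-1}$, we get $\mathcal K=\mathcal N\mathcal H$ and $\mathcal R=\mathcal N$.

The kernel of $\mathcal K$ is $\sum_k\chi_k(t)(\mathcal H^*\tilde b_k)(\tau)$, so (11) gives $\gamma\le1$ and (2). If $v$ has compact support, then $|\int\tilde b_kv|\le\delta_k\|v\|_\infty$ for large $k$, so $\mathcal Rv\to0$. Hence $\mathcal C$ is asymptotically admissible.

Finally, (10) and (11) give $|\mathcal Ry|_\star\ge\rho(y)$ for each member $y$. When $\rho(y)$ is finite, part a) gives the reverse inequality. ∎

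**Remark 2.** Stability of (5) alone does not suffice in a). Take $q=1$, the plant $(s-1)/(s+1)^2$, and $\mathcal C=(I+\mathcal N\mathcal H)^{-1}\mathcal N$ with $\mathcal N$ given by $s/(s^2-1)$. Then $\mathcal K$ is the stable system $1/(s+1)^3$. The unit step has $\rho=1$ by Lemma 7 below, yet it produces $u_{\rm q}=\sinh t$.

### 4.2 Kernels of Fixed Sign

The sign of $g_{\rm c}$ has meaning only relative to that of the plant, which we fix as follows.

**Assumption 1** (positive high-frequency gain). There are an integer $m\ge1$, a continuous function $\beta>0$ and a system $\mathcal V$ such that $\mathcal H=\beta\,\mathcal J^m(I+\mathcal V)$.

**Remark 3.** This holds for every positive continuous gain $\mathcal P=d(t)$, and for every LTI plant whose transfer function is positive for large real $s$. It also holds if $g_{\mathcal H}$ is smooth and, on the diagonal $\tau=t$, satisfies $\partial_t^jg_{\mathcal H}=0$ for $j<m-1$ and $\partial_t^{m-1}g_{\mathcal H}=\beta(t)>0$. In that case $g_{\mathcal V}=\partial_t^m\bigl(g_{\mathcal H}(t,\tau)/\beta(t)\bigr)$.

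The next lemma, proved in Appendix B, adds a fast component to a controller. The component dictates the sign of the kernel but has little effect on slow signals in closed loop.

**Lemma 5.** Under Assumption 1, let $\mathcal C_0$ be asymptotically admissible and let $y$ be an FDIA. There is a system $\Gamma$ such that:

a) $\Gamma$ and $\mathcal C_0+\Gamma$ are asymptotically admissible controllers with strictly negative kernels;

b) if $y$ is stealthy (u.s.) against both of them, then it is stealthy (u.s.) against $\mathcal C_0$.

**Theorem 2.** Suppose that Assumption 1 holds. An FDIA is stealthy against all admissible controllers with $g_{\rm c}\le0$ if, and only if, $\rho(y_{\rm a})<\infty$. It is u.s. against all asymptotically admissible controllers with $g_{\rm c}\le0$ if, and only if, $\rho(y_{\rm a})=0$.

*Proof.* Sufficiency is Theorem 1-a). For necessity, let $\mathcal C_0$ be given by Theorem 1-b) for $y_{\rm a}$. By Lemma 5, $y_{\rm a}$ is stealthy (u.s.) against $\mathcal C_0$. For this controller, $|u_{\rm q}|_\star=\rho(y_{\rm a})$. ∎

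Non-negative kernels behave differently: only the size of the attack matters.

**Theorem 3.**

a) Under (7), every FDIA with $y_{\rm a}=O(t^q)$ is stealthy. If, moreover, (5) is asymptotically stable and $\int_0^1g_{\rm c}(t,\tau)\,d\tau\to0$, then every FDIA with $y_{\rm a}=o(t^q)$ is u.s. In particular, the controller is admissible in the first case and asymptotically admissible in the second.

b) Suppose that $g_{\mathcal H}\ge0$ and that $(\mathcal H\mathbf 1)(t)>0$ for large $t$. An FDIA is stealthy against all admissible controllers with $g_{\rm c}\ge0$ if, and only if, $y_{\rm a}=O(\mathcal H\mathbf 1)$ as $t\to\infty$.

*Proof.* a) By (7) and the Neumann series, $0\le g_{\mathcal C\mathcal Q}\le g_{\mathcal C\mathcal H}\le g_{\mathcal K}$. Let $\ell>\limsup q!\,|y_{\rm a}(t)|/t^q$. Since $\mathcal Q\mathbf 1_{[0,1]}>0$ on $[1,\infty)$, there is a $c$ with
$$|y_{\rm a}|\le\ell\,\mathcal Q\mathbf 1+c\,\mathcal Q\mathbf 1_{[0,1]}+c\,\mathbf 1_{[0,1]}.$$
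Therefore $|\mathcal Cy_{\rm a}|\le\ell\gamma+c\,\mathcal K\mathbf 1_{[0,1]}+c\,\mathcal C\mathbf 1_{[0,1]}$, which is bounded. Under the additional hypotheses, the last two terms tend to zero and $\ell>0$ is arbitrary, so $\mathcal Cy_{\rm a}\to0$. The (asymptotic) stability of (5) gives the claims.

b) If $y_{\rm a}=O(\mathcal H\mathbf 1)$, then $|y_{\rm a}|\le c\,\mathcal H\mathbf 1+v$ for some $c$ and some continuous, compactly supported $v$. Since $g_{\mathcal R}\ge0$, we get $|u_{\rm q}|\le c\,\mathcal K\mathbf 1+\mathcal Rv$, which is bounded.

Otherwise, for every $k$ there are arbitrarily late intervals on which $|y_{\rm a}|>k\,\mathcal H\mathbf 1>0$. We can thus choose $b_k\ge0$ as in Lemma 4, with $\int b_k\,\mathcal H\mathbf 1=1/4$ and $|\int b_ky_{\rm a}|>k/4$. Take $\mathcal C=\mathcal N$, with $\delta_k\le1$ so small that $\|\mathcal C\mathcal H\|\le1/2$ and $\mathcal Cy_{\rm a}$ is unbounded. This controller has a non-negative kernel and is admissible by Lemma 2-a). Since $\mathcal Cy_{\rm a}=u_{\rm q}-\mathcal C\mathcal Hu_{\rm q}$, the signal $u_{\rm q}$ is unbounded. ∎

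For monomials, part a) gives Theorems 1 and 2 of Hassan and Sandberg (2025), without their Assumption 2-(c).

### 4.3 Exponentially Stabilizing Controllers

The controllers constructed so far may have unbounded coefficients and need not stabilize the state. Those of Lemma 5 are also open-loop unstable. We now turn to the class that a designer would normally use.

Let the plant have bounded coefficients, and let $(A,B,C)$ be the cascade realization of $\mathcal H$. A *stabilizer* is a controller
$$\dot x_{\rm c}=A_{\rm c}x_{\rm c}+B_{\rm c}u_{\rm c},\qquad u_{\rm q}=C_{\rm c}x_{\rm c}+D_{\rm c}u_{\rm c},\qquad x_{\rm c}(0)=0,$$
with bounded, piecewise continuous coefficients, for which the closed-loop state equation is UES. Feedthrough is allowed here. Stabilizers tolerate bounded sensor errors, so the relevant sets are
$$\mathcal M:=\{\mathcal Hw+v:\ w,v\in L^\infty\},\qquad\mathcal M_0:=\{\mathcal Hw+v:\ w,v\in L_0^\infty\}.$$

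The next lemma, proved in Appendix C, makes a stabilizer stably invertible by fast switching. The use of fast oscillation comes from vibrational feedback (Lee et al., 1987). A related result on stabilization by stable LTV controllers is due to Khargonekar et al. (1988).

**Lemma 6.** Let $(A_{\rm c},B_{\rm c},C_{\rm c},0)$ be a stabilizer. There is a bounded $L(t)$ with the following property. For every sufficiently small $\delta>0$, there is a piecewise constant $\sigma(t)\in\{-\delta,\delta\}$ such that
$$(A_{\rm c},\ B_{\rm c}+\sigma L,\ C_{\rm c},\ \sigma)\tag{12}$$
is a stabilizer whose input lies in $L^\infty$ (in $L_0^\infty$) whenever its output does.

**Theorem 4.** Let the plant have bounded coefficients.

a) Against every stabilizer, the FDIAs in $\mathcal M$ are stealthy and those in $\mathcal M_0$ are u.s.

b) Let a stabilizer with $D_{\rm c}=0$ be given. Against its perturbation (12), an FDIA is stealthy if, and only if, it lies in $\mathcal M$. It is u.s. if, and only if, it lies in $\mathcal M_0$.

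*Proof.* a) Let $y_{\rm a}=\mathcal Hw+v$, and let $x$ be the state of $\mathcal H$ under the input $u_{\rm q}+w$. Then $\dot x=Ax+B(u_{\rm q}+w)$ and $u_{\rm c}=Cx+v$. Thus $(x,x_{\rm c})$ obeys the UES closed-loop equation, driven by $(w,v)$ through bounded matrices. Both claims follow.

b) If $u_{\rm q}$ lies in $L^\infty$ (in $L_0^\infty$), then so does $u_{\rm c}$, by Lemma 6. Hence $y_{\rm a}=\mathcal H(-u_{\rm q})+u_{\rm c}$ lies in $\mathcal M$ (in $\mathcal M_0$). The converse is a). ∎

Part b) concerns boundedness and convergence only. It gives no bound on the detection time or the switching rate.

### 4.4 Polynomial Attacks

Throughout this subsection, $y_{\rm a}$ is a polynomial of degree $a\ge0$ with leading term $ht^a/a!$, $h\ne0$. Both lemmas below are proved in Appendix D.

**Lemma 7.** Let the plant be LTI and non-zero. Write the transfer function of $\mathcal H$ as $cs^{-\nu}(1+O(s))$ near $s=0$, with $c\ne0$ and $\nu\in\mathbb Z$. Then $\rho(y_{\rm a})$ equals $0$ if $a<\nu$, $|h/c|$ if $a=\nu$, and $\infty$ if $a>\nu$.

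**Theorem 5.** For the plant of Lemma 7, $y_{\rm a}$ is stealthy against all admissible LTV controllers if, and only if, $a\le\nu$. It is u.s. against all asymptotically admissible ones if, and only if, $a<\nu$. For $a=\nu$, the latter controllers satisfy $|u_{\rm q}|_\star\le\gamma|h/c|$, and one with $\gamma=1$ attains equality.

*Proof.* Combine Lemma 7 with Theorem 1. ∎

If the plant has a finite non-zero static gain, then $\nu=q$. The degree rule of Hassan and Sandberg then holds for kernels of any sign, even if the plant is unstable or non-minimum-phase. For $\mathcal P=I$, Lemma 2-b) shows that the rule needs no hypothesis beyond the (asymptotic) stability of (5).

Time variation in the plant can lower the threshold.

**Assumption 2.** The coefficients in (4) are almost periodic on $\mathbb R$ in the sense of Bohr (for instance, periodic), and $A_{\rm p}$ is UES on $\mathbb R$. The steady-state gain $\mu_0$ defined in (13) is not identically zero.

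Let $\Phi_{\rm p}$ be the transition matrix of $A_{\rm p}$, and let $g_{\rm p}(t,\tau):=C_{\rm p}(t)\Phi_{\rm p}(t,\tau)B_{\rm p}(\tau)$. The *moments* of the plant are
$$\mu_0(t):=D_{\rm p}(t)+\int_0^\infty g_{\rm p}(t,t-\eta)\,d\eta,\qquad\mu_j(t):=\int_0^\infty g_{\rm p}(t,t-\eta)\frac{(-\eta)^j}{j!}\,d\eta\quad(j\ge1).\tag{13}$$
They are the Taylor coefficients at zero frequency of the time-varying transfer function of Zadeh (1950). Let $\kappa$ be the least $j$ for which $\mu_j$ is not constant, with $\kappa=\infty$ if there is none.

**Lemma 8.** Under Assumption 2, $y_{\rm a}\in\mathcal M$ if, and only if, $a\le\min(q,\kappa)$. Likewise, $y_{\rm a}\in\mathcal M_0$ if, and only if, $a<\min(q,\kappa)$.

**Theorem 6.** Suppose that Assumption 2 holds and that a stabilizer with $D_{\rm c}=0$ exists. Then
$$y_{\rm a}\text{ is stealthy against all stabilizers}\iff a\le\min(q,\kappa),$$
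$$y_{\rm a}\text{ is u.s. against all stabilizers}\iff a<\min(q,\kappa).$$
Both equivalences remain true with "all stabilizers" replaced by the single stabilizer (12).

*Proof.* Combine Lemma 8 with Theorem 4. ∎

**Remark 4.** Every value of $\kappa$ occurs. If $y_{\rm p}=u_{\rm p}+z\sin t$, where $z$ is $u_{\rm p}$ filtered by $s^k/(s+1)^k$, then $\kappa=k$. A small $\kappa$ does not remove all large stealthy attacks, since $\mathcal H\mathbf 1$ always belongs to $\mathcal M$.

## 5. Examples

### Example 1 (A non-positive kernel that exposes a ramp)

Let $q=1$, let $\mathcal P$ be the gain $d(t)=3/(2+\sin t)\ge1$, and take
$$\dot x_{\rm c}=-2x_{\rm c}+u_{\rm c}/d(t),\qquad u_{\rm q}=-x_{\rm c}.$$
The kernel $g_{\rm c}(t,\tau)=-e^{-2(t-\tau)}/d(\tau)$ decays exponentially and satisfies $G_{\rm c,p}\le g_{\rm c}<0$. The closed loop is UES, and $\mathcal K$ is the LTI system $-1/(s+1)^2$. Thus the hypotheses of Hassan and Sandberg (2025) all hold with the signs reversed.

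The output $u_{\rm q}$ is $y_{\rm a}/d$ filtered by $-s/(s+1)^2$. This filter equals $0$ at $s=0$ and $-1/2$ at $s=i$. Hence
$$y_{\rm a}=ht\ \Longrightarrow\ u_{\rm q}=-\tfrac h6\,t\sin t+O(1),\qquad y_{\rm a}=h\ \Longrightarrow\ u_{\rm q}=-\tfrac h6\sin t+o(1).$$
For every $h\ne0$, the attack with $a=q$ is not stealthy, and the attack with $a<q$ is not u.s. This agrees with Theorem 6, since $\kappa=0$.

The same plant separates the two signs for every $q$. The equation $\mathcal Hw=t^a$ for large $t$ forces
$$w=(t^a/d)^{(q)}=\tfrac13t^a\sin^{(q)}t+O(t^{a-1}).$$
Thus $\rho(t^a)=\infty$ for $a\ge1$. By Theorem 2, each such attack is exposed by some admissible controller with a non-positive kernel. By Theorem 3-b), no admissible controller with a non-negative kernel exposes it when $a\le q$.

### Example 2 (A non-positive kernel that does not)

The second example of Hassan and Sandberg (2025), studied there by simulation, has $q=2$, $\mathcal P=I$ and $g_{\rm c}(t,\tau)=-e^{-(t^3-\tau^3)-(t-\tau)/2}$. Here
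$$\|\mathcal C\mathcal H\|\le\sup_t\int_0^te^{\tau^3-t^3}\frac{\tau^2}{2}\,d\tau\le\frac16.$$
If $w\in L_0^\infty$, then $\mathcal Hw=o(t^2)$, and the same estimate gives $\mathcal C\mathcal Hw\to0$. By the Neumann series, (5) is asymptotically stable with $\gamma\le1/5$. Lemma 2-b) and Theorem 5 show that every ramp is u.s. The attack $ht^2/2=h\,\mathcal H\mathbf 1$ gives $u_{\rm q}=h\,\mathcal K\mathbf 1$, and so it is $(|h|/5)$-stealthy.

## 6. Conclusion

The sensor attacks that no admissible LTV controller can expose are exactly those that a bounded input disturbance would eventually explain. For plants with a positive high-frequency gain, requiring a non-positive kernel does not enlarge this set. The rule $a\le q$ holds for kernels of any sign when the plant is LTI with finite non-zero static gain. For the almost periodic plants and stabilizers of Theorem 6, it becomes $a\le\min(q,\kappa)$.

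A quantitative question remains: how quickly can an attack outside $\mathcal M$ be exposed when the gain and switching rate of the controller are limited?

## Appendix A. Proof of Lemma 3

Let $\mathcal B$ be the set of $w\in L^\infty$ with $|w|\le c/\delta$ on $[0,T]$ and $|w|\le c$ on $(T,\infty)$. It is convex and weak* compact. For each $t$, the map $w\mapsto(\mathcal Hw)(t)$ is weak* continuous. Hence the sets
$$\{w\in\mathcal B:\ \mathcal Hw=y\text{ on }[T,T']\},\qquad T'>T,$$
are weak* compact and nested. Their intersection is empty because $c<\rho(y)$. One of them is therefore empty; fix its $T'$.

The map $w\mapsto\mathcal Hw|_{[T,T']}$ is continuous from the weak* topology to the weak topology of $L^2(T,T')$. The image of $\mathcal B$ is thus convex, closed and bounded, and it does not contain $y$. By the Hahn–Banach theorem, some $b\in L^2(T,T')$ satisfies
$$\int by>\sup_{w\in\mathcal B}\int b\,\mathcal Hw=\frac c\delta\int_0^T|\mathcal H^*b|+c\int_T^\infty|\mathcal H^*b|.$$
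Both sides are continuous in $b\in L^2(T,T')$, so we may take $b$ continuous with compact support in $(T,T')$. The left side is positive. Scaling $b$ to make it equal to $c$ gives (9), since $\delta\le1$. ∎

## Appendix B. Proof of Lemma 5

Replacing $(\mathcal H,\mathcal C,y)$ by $(\beta^{-1}\mathcal H,\mathcal C\beta,y/\beta)$ preserves (5), admissibility and the sign of $g_{\rm c}$. We may therefore assume that $\beta=1$.

**Step 1: two LTI filters.** For $\varepsilon>0$, let $f$ and $\lambda$ be the impulse responses of
$$\hat f(s)=\frac{-s}{(s+\varepsilon)^{m+2}},\qquad\hat\lambda(s)=\frac{\hat f(s)}{1+\hat f(s)}=\frac{-s}{(s+\varepsilon)^{m+2}-s}.$$
Both have relative degree $m+1$, so $f^{(i)}(0)=\lambda^{(i)}(0)=0$ for $i<m$. The function $f$ and its derivatives decay exponentially, and $\int_0^\infty f=\hat f(0)=0$.

At $\varepsilon=0$, the denominator of $\hat\lambda$ has simple roots, namely $0$ and the $(m+1)$th roots of unity. In that case
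$$-\lambda^{(m)}(t)=\sum_{k\ge0}\frac{t^{k(m+1)}}{(k(m+1))!}.$$
Thus $-e^{-t}\lambda^{(m)}(t)$ is positive and tends to $1/(m+1)$, so it has a positive lower bound.

For small $\varepsilon$, the roots and residues depend continuously on $\varepsilon$. The root $\alpha$ near $1$ is real, and it exceeds the real parts of the others by a fixed margin. Hence, as $\varepsilon\to0$, the function $-e^{-\alpha t}\lambda^{(m)}(t)$ converges uniformly on $[0,\infty)$ to the one just described. We can therefore fix $\varepsilon>0$ and $c_1,c_2>0$ such that $\alpha>0$ and
$$-\lambda^{(m)}(t)\ge2c_1e^{\alpha t},\qquad|\lambda^{(i)}(t)|\le c_2e^{\alpha t}\qquad(i<m,\ t\ge0).\tag{B.1}$$

**Step 2: a change of time.** For a smooth $p:[0,\infty)\to(0,1]$, put $\theta(t):=\int_0^t1/p$. Let $\mathcal F$ and $\Lambda$ have the kernels
$$\frac{f(\theta(t)-\theta(\tau))}{p(\tau)},\qquad\frac{\lambda(\theta(t)-\theta(\tau))}{p(\tau)}.$$
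These are the two filters run in the time $\theta$. Hence $(I+\mathcal F)\Lambda=\mathcal F$ and $\|\mathcal F\|\le\|f\|_{L^1}$, and $\mathcal F$ maps $L_0^\infty$ into itself.

Define $\Delta$ and $\Gamma$ by applying $(-\partial_\tau)^m$ to the kernels of $\mathcal F$ and $\Lambda$, respectively. All four operators are systems, since $f$ and $\lambda$ are exponential polynomials. Induction on the number of derivatives gives
$$g_\Gamma(t,\tau)=p(\tau)^{-m-1}\Bigl[\lambda^{(m)}(\eta)+\sum_{i<m}e_i(\tau)\lambda^{(i)}(\eta)\Bigr],\qquad\eta=\theta(t)-\theta(\tau),\tag{B.2}$$
where the $e_i$ are fixed polynomials in $p,\dot p,\dots,p^{(m)}$ without constant term. The same formula, with $f$ in place of $\lambda$, gives $g_\Delta$. In particular, $\Delta v\to0$ for every compactly supported continuous $v$.

Integration by parts yields $\Gamma\mathcal J^m=\Lambda$ and $\Delta\mathcal J^m=\mathcal F$. The boundary terms vanish at $\tau=0$ because integrated signals start at zero, and at $\tau=t$ by Step 1. Thus $((I+\mathcal F)\Gamma-\Delta)\mathcal J^m=0$. Differentiating this kernel $m$ times in $\tau$ gives
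$$(I+\mathcal F)\Gamma=\Delta.$$

**Step 3: the choice of $p$.** Take $p(t)=\sum_{k\ge0}\varepsilon_k\psi(t-k)$, where $\psi$ is smooth, positive on $(-1,1)$ and zero elsewhere. By choosing the $\varepsilon_k>0$ small, we can make $p$ and its first $m$ derivatives obey any prescribed positive bound on each interval $[k,k+1]$. The following three requirements are all of this kind.

(i) We require $c_2\sum_i|e_i|\le c_1$. Then (B.1) and (B.2) give
$$-g_\Gamma(t,\tau)\ge c_1p(\tau)^{-m-1}e^{\alpha(\theta(t)-\theta(\tau))}.$$

(ii) Let $M(t):=\max_{0\le\tau\le t'\le t}|g_{\mathcal C_0}(t',\tau)|$. We require $c_1p(\tau)^{-m-1}>M(\tau+1)$ for $\tau\ge0$, and $c_1e^{\alpha(\theta(t)-\theta(t-1))}>M(t)$ for $t\ge1$. The first inequality gives $-g_\Gamma>|g_{\mathcal C_0}|$ when $t-\tau\le1$, and the second gives it when $t-\tau>1$. Hence $\Gamma$ and $\mathcal C_0+\Gamma$ have strictly negative kernels.

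(iii) For each $\mathcal C_1\in\{0,\mathcal C_0\}$, put
$$\mathcal S:=(I-\mathcal C_1\mathcal H)^{-1},\qquad\mathcal W:=(\mathcal V+\mathcal C_1\mathcal H)\mathcal S,\qquad\mathcal U:=(I+\mathcal W)\mathcal C_1.$$
Let $\mathcal E$ consist of the signals $\mathcal Uy$, $\mathcal Wz$ and $\mathcal Uz$, for all $\|z\|_\infty\le1$ and both choices of $\mathcal C_1$. This family does not depend on $p$. We require
$$|(\mathcal F\xi)(t)|\le\tfrac12e^{-t}\qquad(\xi\in\mathcal E,\ t\ge0).\tag{B.3}$$

To see that a small $p$ ensures (B.3), extend each $\xi$ by zero to $t<0$, and set $\theta(t)=t/p(0)$ there. Since $\mathcal W$ and $\mathcal U$ are systems, $\mathcal E$ has a common bound $M_k$ and a common modulus of continuity $\omega_k$ on $(-\infty,k+1]$. Since $\int_0^\infty f=0$,
$$(\mathcal F\xi)(t)=\int_0^\infty f(\eta)\bigl[\xi\bigl(\theta^{-1}(\theta(t)-\eta)\bigr)-\xi(t)\bigr]\,d\eta.$$
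Let $\bar p_k$ be the maximum of $p$ on $[k-1,k+1]\cap[0,\infty)$. For $t\in[k,k+1]$ and $0<\delta\le1$, we obtain
$$|(\mathcal F\xi)(t)|\le\|f\|_{L^1}\,\omega_k(\delta)+2M_k\int_{\delta/\bar p_k}^\infty|f|.$$
Choosing first $\delta$ and then $\bar p_k$ small makes this at most $\frac12e^{-k-1}$.

**Step 4: the closed loop.** Fix $\mathcal C_1\in\{0,\mathcal C_0\}$; both choices are asymptotically admissible. For continuous $v$ and $\phi$, let $u$ solve
$$u=(\mathcal C_1+\Gamma)(\mathcal Hu+v)+\phi,$$
and put $\zeta:=u-\mathcal C_1(\mathcal Hu+v)$. Then
$$u=\mathcal S\zeta+\mathcal S\mathcal C_1v,\tag{B.4}$$
and $(I+\mathcal V)u=\zeta+\mathcal W\zeta+\mathcal Uv$. Since $\Gamma\mathcal H=\Lambda(I+\mathcal V)$, it follows that
$$(I-\Lambda)\zeta=\Lambda(\mathcal W\zeta+\mathcal Uv)+\Gamma v+\phi.$$
Applying $I+\mathcal F$ gives
$$(I-\mathcal F\mathcal W)\zeta=\mathcal F\mathcal Uv+\Delta v+(I+\mathcal F)\phi.\tag{B.5}$$
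By (B.3), $\|\mathcal F\mathcal W\|\le1/2$, and both $\mathcal F\mathcal W$ and $\mathcal F\mathcal U$ map $L^\infty$ into $L_0^\infty$. Hence $I-\mathcal F\mathcal W$ and its inverse are bounded on $L^\infty$ and preserve $L_0^\infty$.

For $v=0$, (B.4) and (B.5) show that the LVIE for $\mathcal C_1+\Gamma$ is asymptotically stable. For $\phi=0$ and compactly supported $v$, they show that $\zeta\to0$, and then that $u\to0$. Together with (ii), this proves a).

Finally, take $\phi=0$ and $v=y$. Since $\mathcal F\mathcal Uy\to0$, (B.5) shows that $\zeta$ lies in $L^\infty$ (in $L_0^\infty$) exactly when $\Delta y$ does. Suppose that $y$ is stealthy (u.s.) against both controllers. For $\mathcal C_1=0$ we have $\zeta=u$, so $\Delta y$ lies in that space. For $\mathcal C_1=\mathcal C_0$, both $\zeta$ and $u$ then lie in it, and by (B.4) so does $\mathcal S\mathcal C_0y$. This is the response to $y$ under $\mathcal C_0$, which proves b). ∎

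## Appendix C. Proof of Lemma 6

We use two standard facts about a bounded matrix function $\mathsf A$ (Rugh, 1996, Chapters 7 and 8). First, $\mathsf A$ is UES if, and only if, $\dot X+\mathsf A^\top X+X\mathsf A=-I$ has a bounded, uniformly positive definite solution. Second, UES survives perturbations that are sufficiently small in the supremum norm. The usual proofs apply to piecewise continuous coefficients.

Let $X$ be such a solution for the closed-loop matrix
$$\mathsf A=\begin{bmatrix}A&BC_{\rm c}\\B_{\rm c}C&A_{\rm c}\end{bmatrix}.$$
Put $L:=-X_{22}^{-1}X_{21}B$ and $A_1:=A_{\rm c}-LC_{\rm c}$. Both are bounded. The lower right block of the Lyapunov equation reads $\dot X_{22}+A_1^\top X_{22}+X_{22}A_1=-I$, so $A_1$ is UES.

Under (12), the closed-loop matrix becomes
$$\mathsf A+\sigma\begin{bmatrix}BC&0\\LC&0\end{bmatrix}.$$
For small $\delta$, this is UES for every switching pattern. Fix such a $\delta$.

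Since $1/\sigma=\sigma/\delta^2$, the controller equations can be solved for the input:
$$u_{\rm c}=\frac{u_{\rm q}-C_{\rm c}x_{\rm c}}{\sigma},\qquad\dot x_{\rm c}=(A_1+\sigma E)x_{\rm c}+\Bigl(\frac{B_{\rm c}}\sigma+L\Bigr)u_{\rm q},\qquad E:=-\frac{B_{\rm c}C_{\rm c}}{\delta^2}.$$
It therefore suffices to make $A_1+\sigma E$ UES. We use the classical transformation for integrally small perturbations (Coppel, 1978).

Let $0<\varepsilon<1/2$. On $[k,k+1)$, let $\sigma$ alternate between $\delta$ and $-\delta$ on a uniform grid. As $E$ is piecewise continuous, a fine enough grid gives $\|\int_k^t\sigma E\|\le2^{-k-1}\varepsilon$ for all $t\in[k,k+1]$. Then $Z(t):=\int_0^t\sigma E$ satisfies $\|Z(t)\|\le\varepsilon$ for all $t$.

The substitution $x=(I+Z)z$ turns $\dot x=(A_1+\sigma E)x$ into
$$\dot z=(I+Z)^{-1}(A_1+A_1Z+\sigma EZ)\,z.$$
This matrix is $A_1+O(\varepsilon)$, uniformly in $t$ and in the grid. It is thus UES for small $\varepsilon$, and so is $A_1+\sigma E$. ∎

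## Appendix D. Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* Write the transfer function of $\mathcal H$ as $N(s)/M(s)$ with coprime polynomials, and let $\partial=d/dt$. If $\nu\ge0$, then $M=s^\nu M_1$ and $N(0)=cM_1(0)\ne0$. If $\nu<0$, then $N(0)=0\ne M(0)$.

*Upper bound.* Let $a\le\nu$. The constant $w_0:=y_{\rm a}^{(\nu)}/c$ satisfies $M(\partial)y_{\rm a}=N(\partial)w_0$. Hence $y_{\rm a}-\mathcal Hw_0$ is annihilated by $M(\partial)$, so it is a free response of a minimal realization. Thus $y_{\rm a}$ is the output of a state trajectory of that realization under the input $w_0$. By controllability, a bounded input on $[0,1]$ steers the zero state onto this trajectory. Continuing with $w_0$ gives $\mathcal Hw=y_{\rm a}$ on $[1,\infty)$. Therefore $\rho(y_{\rm a})\le|w_0|$, which is $0$ for $a<\nu$ and $|h/c|$ for $a=\nu$.

*Lower bound.* Let $a\ge\nu$, and suppose that $w\in L^\infty$ satisfies $\mathcal Hw=y_{\rm a}$ for large $t$. Then $M(\partial)y_{\rm a}=N(\partial)w$ there, in the sense of distributions. Take a smooth $\varphi\ge0$ with support in $(1,2)$ and unit integral, and test against $\varphi_T(t):=\varphi(t/T)/T$. As $T\to\infty$,
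$$\Bigl|\int\varphi_T\,M(\partial)y_{\rm a}\Bigr|=\Bigl|\int w\,N(-\partial)\varphi_T\Bigr|\le|N(0)|\,|w|_\star+o(1).$$
The polynomial $M(\partial)y_{\rm a}$ must therefore be a constant of modulus at most $|N(0)|\,|w|_\star$. For $\nu<0$ this is impossible, since the polynomial is non-zero and $N(0)=0$. For $\nu\ge0$, its leading term is $M_1(0)ht^{a-\nu}/(a-\nu)!$. Hence $a=\nu$ and $|w|_\star\ge|h/c|$. ∎

*Proof of Lemma 8.* Put $\nu:=\min(q,\kappa)$. By Taylor's formula, the steady-state response of the plant to a polynomial $r$ is
$$(\mathcal Lr)(t):=D_{\rm p}(t)r(t)+\int_0^\infty g_{\rm p}(t,t-\eta)\,r(t-\eta)\,d\eta=\sum_j\mu_j(t)r^{(j)}(t).$$
The moments are bounded. If $\nu\ge1$, then $\mu_0,\dots,\mu_{\nu-1}$ are constant and $\mu_0\ne0$.

*Sufficiency.* Let $a\le\nu$. If $\nu=0$, then $y_{\rm a}$ is constant and lies in $\mathcal M$. Otherwise, choose a polynomial $r$ of degree $a$ with $\sum_{j<\nu}\mu_jr^{(j)}=y_{\rm a}$. Let $\psi$ be smooth, zero near $0$ and equal to one on $[1,\infty)$. For $w:=(\psi r)^{(q)}$ we have $\mathcal Qw=\psi r$, and exponential stability gives
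$$\mathcal Hw=\mathcal Lr+o(1)=y_{\rm a}+\mu_\nu r^{(\nu)}+o(1).$$
Both $r^{(\nu)}$ and $r^{(q)}$ are constant, and both vanish if $a<\nu$. Hence $y_{\rm a}\in\mathcal M$, and $y_{\rm a}\in\mathcal M_0$ if $a<\nu$.

*Necessity.* By almost periodicity, there are $t_n\to\infty$ such that the coefficients, shifted by $t_n$, converge uniformly to the unshifted ones. Continuous dependence and dominated convergence give $\mu_j(t_n+t)\to\mu_j(t)$ for all $t\in\mathbb R$. In particular, $|\mu_0|_\star>0$. As the moments are bounded, it follows that
$$0<\limsup_{t\to\infty}\frac{|(\mathcal Lr)(t)|}{t^{\deg r}}<\infty\quad\text{for every polynomial }r\ne0.\tag{D.1}$$
Let $\mathcal L_n$ be $\mathcal L$ with each $\mu_j$ replaced by $\mu_j(t_n+\cdot)$.

Suppose, for a contradiction, that $y_{\rm a}=\mathcal Hw+v$, where either $a>\nu$ and $w,v\in L^\infty$, or $a=\nu$ and $w,v\in L_0^\infty$. Note that $v$ is continuous. Extend $\mathcal Qw$ by zero to negative times. Let $r_n(t)$ be the Taylor polynomial of order $q-1$ of $(\mathcal Qw)(t_n+t)$ at $t=0$. The remainder is at most $\|w\|_\infty|t|^q/q!$ for all real $t$, and it tends to zero pointwise if $w\in L_0^\infty$. Since $g_{\rm p}$ decays exponentially, in both cases
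$$y_{\rm a}(t_n+t)=(\mathcal L_nr_n)(t)+o(t_n^{a-\nu})\quad\text{for each fixed }t.$$

Expand the left side in powers of $t$. The operator $\mathcal L_n$ maps the polynomials of degree below $\nu$ onto themselves, so the terms of degree below $\nu$ can be absorbed into $r_n$. Now divide by $y_{\rm a}^{(\nu)}(t_n)/\nu!$, which has exact order $t_n^{a-\nu}$. We obtain polynomials $\tilde r_n$ of degree below $q$ such that $(\mathcal L_n\tilde r_n)(t)\to t^\nu$ for every $t$.

By (D.1), $\mathcal L$ is injective. There are thus $q$ points at which the values of $\mathcal Lr$ determine a polynomial $r$ of degree below $q$. The $q\times q$ evaluation matrices of $\mathcal L_n$ at these points converge to the invertible one of $\mathcal L$. Hence $\tilde r_n\to r$, where $\deg r<q$ and $\mathcal Lr=t^\nu$.

By (D.1), $\deg r=\nu$. So $\nu<q$, which means that $\nu=\kappa$. But then
$$\mu_\kappa(t)\,r^{(\kappa)}=t^\kappa-\sum_{j<\kappa}\mu_jr^{(j)}(t),$$
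where $r^{(\kappa)}$ is a non-zero constant. Thus $\mu_\kappa$ is a bounded polynomial, and hence constant. This contradicts the definition of $\kappa$. ∎
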